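\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\Wtwo}{\textsf{W[2]}}
\newcommand{\score}{\mathsf{sc}}

\begin{document}

\title{On the Complexity of Controlling\\ Approval-Based Multiwinner Voting on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang (2023) asked whether election control for approval-based multiwinner voting becomes polynomial-time solvable on the candidate interval or the voter interval domain. We give a negative answer for satisfaction approval voting, its net variant, proportional approval voting (PAV), and sequential PAV. For each of these rules, all eight standard control problems remain \NP-complete on elections that lie in both domains at once. The same holds for the four voter control problems of approval voting. The committee size and the budget are part of the input. All these problems are also \Wtwo-hard with respect to the number of distinguished candidates plus the span, which is the number of candidates needed to cover all nonempty votes. For PAV and sequential PAV, the four candidate control problems are hard with a single distinguished candidate.
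\end{abstract}

\section{Introduction}

In election control, a chair adds or deletes a limited number of voters or candidates. The aim is to place some distinguished candidates in all winning committees (constructive control) or to keep them out of all winning committees (destructive control). Yang~\cite{Yang19,Yang23} showed that almost all of the resulting eight problems are hard for the prevalent approval-based multiwinner voting (ABMV) rules. The second of these papers closes by asking whether the hardness disappears on restricted domains, and names the candidate interval (CI) and voter interval (VI) domains.

There are good reasons to expect that it does. Control of single-winner approval voting by adding or deleting voters is polynomial-time solvable on CI elections~\cite{FHHR11}. Winning committees of proportional approval voting (PAV), which are \NP-hard to find in general, can be found in polynomial time on both domains~\cite{Peters18,MS26}.

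We show that, for five of the eight rules considered in~\cite{Yang23}, none of the hard control problems becomes easy, even if both restrictions are imposed together. The rules are approval voting (AV), satisfaction approval voting (SAV), net-SAV (NSAV), PAV, and sequential PAV (seqPAV). In our elections, voters and candidates can be placed on a line so that each voter approves exactly the candidates within a common radius.

\begin{table}[ht]
\caption{Control on endpoint-nested elections, which are both CI and VI. Here $J$ is the set of distinguished candidates and $w$ is the span. ``H'' means \NP-complete and \Wtwo-hard with respect to $w+|J|$, and ``H$_1$'' means that this holds even for $|J|=1$. The four entries on candidate control for AV hold on all elections and are taken from~\cite{Yang19,Yang23}.}
\label{tab}
\centering\small
\begin{tabular}{lcccccccc}
\toprule
 & CCAV & CCDV & DCAV & DCDV & CCAC & CCDC & DCAC & DCDC\\
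\midrule
AV (Thm.~\ref{thm-voters}) & H & H$_1$ & H$_1$ & H & immune & \textsf{P} & \textsf{P} & immune\\
SAV, NSAV (Thms.~\ref{thm-voters}, \ref{thm-sav}) & H & H$_1$ & H$_1$ & H & H$_1$ & H & H & H$_1$\\
PAV, seqPAV (Thms.~\ref{thm-voters}, \ref{thm-pav}) & H & H$_1$ & H$_1$ & H & H$_1$ & H$_1$ & H$_1$ & H$_1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works and Our Main Contributions}

Constructive control goes back to Bartholdi, Tovey, and Trick~\cite{BTT92}, destructive control to Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR07}, and multiwinner control to Meir et al.~\cite{MPRZ08}. The CI and VI domains are studied by Elkind and Lackner~\cite{EL15}. Kusek et al.~\cite{Kusek} investigate bribery under AV on these domains and find that several variants are hard. Their operations change individual approvals.

The closest earlier hardness results concern partial interval multicover. There one selects few intervals so that many points are covered as often as they demand~\cite{Li26}. Zhou et al.~\cite{Zhou26} proved the unweighted problem \NP-complete even for unit intervals, and Alimi et al.~\cite{Alimi26} proved its maximization version \NP-hard. This problem is essentially DCAV for AV on CI elections, so we do not claim the \NP-hardness of that case as new. These results do not address candidate control, where an operation acts only indirectly, by changing the weights of voters.

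We borrow three ideas. A passage from exact coverage conditions to demands, which we make in Lemma~\ref{lem-core}, also appears in~\cite{Alimi26}. Repeating constraints until a monotone quantity stabilizes is a device of Lokshtanov, Marx, and Saurabh~\cite{LMS18}. Transferring results from SAV to NSAV by adding unapproved candidates is due to Yang (see~\cite[Lemma~1]{Yang23}).

Our contributions are as follows (see Table~\ref{tab}).
\begin{enumerate}
\item[(1)] We prove that the four candidate control problems are hard for SAV, NSAV, PAV, and seqPAV on elections that are both CI and VI. This is our main result. For PAV and seqPAV it holds with one distinguished candidate, and it extends to all Thiele's rules with marginal weights $1/(i+\gamma)$ for a rational $\gamma>0$.
\item[(2)] We prove the same for the four voter control problems, under these rules and under AV.
\item[(3)] All our reductions give \Wtwo-hardness with respect to the span plus the number of distinguished candidates. For voter control under AV, we give an algorithm whose exponent is optimal up to a constant factor under the Exponential Time Hypothesis (ETH).
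\end{enumerate}

\section{Preliminaries}

We refer to~\cite{Cygan} for parameterized complexity. We write $[i]=\{1,\dots,i\}$, and $|I|$ for the length of an interval $I$.

\subsection{Approval-Based Multiwinner Voting}

An election $(C,V)$ has $m$ candidates and $n$ votes, each vote being a subset of $C$. We identify voters with their votes and write $V(c)$ for the votes approving $c$. An ABMV rule selects winning committees of a given size $k$.

The AV score of $c$ is $|V(c)|$, and its SAV score is $\sum_{v\in V(c)}1/|v|$. Its NSAV score is the SAV score minus $\sum_{v\notin V(c)}1/(m-|v|)$. These three rules select the $k$-committees of maximum total score. If no vote equals $C$, then up to a term independent of $c$ the NSAV score is
\begin{equation}\label{eq-nsav}
\sum_{v\in V(c)}\Big(\frac1{|v|}+\frac1{m-|v|}\Big).
\end{equation}

An $\omega$-Thiele's rule $\varphi$, where $\omega(0)=0$, selects the $k$-committees $W$ maximizing $\score(W)=\sum_v\omega(|v\cap W|)$. The \emph{margin} of $c\notin W$ is $\score(W\cup\{c\})-\score(W)$. The rule seq$\varphi$ starts from the empty set and picks a candidate of maximum margin $k$ times. As in~\cite{Yang23}, it breaks ties by a linear order specified with the instance.

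We call $\varphi$ \emph{harmonic} if $\omega(i+1)-\omega(i)=1/(i+\gamma)$ for a fixed rational $\gamma>0$. PAV has $\gamma=1$. Webster approval voting has $\gamma=1/2$, up to scaling.

\subsection{Restricted Domains}

An election is CI if the candidates can be ordered so that every vote is an interval. It is VI if the votes can be ordered so that every $V(c)$ is an interval. Following Manurangsi and Sornat~\cite{MS26}, it is \emph{endpoint-nested} (EN) if it has a VI order in which $\emptyset\ne V(c)\subseteq V(c')$ implies that the two intervals share an endpoint. The \emph{span} $w$ of an election is the least number of candidates such that every nonempty vote approves one of them.

\begin{observation}\label{obs-unit}
Given an EN election and its voter order, we can compute in polynomial time positions of the voters on the real line and numbers $x_c$ such that $V(c)$ consists of the voters in $[x_c,x_c+1)$. In particular, EN elections are CI and VI.
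\end{observation}

\begin{proof}
Unapproved candidates can be placed far away. Number the voters in order, and sort the other candidates so that both endpoints of $V(c)$ are nondecreasing. If the $h$-th candidate is approved by voters $a,\dots,a'$, give it the interval $[a-1+\frac h{m+1},a'+\frac h{m+1}]$. None of these intervals contains another, so they can be replaced by unit intervals whose endpoints appear in the same order~\cite{BW99}. Suitable positions therefore exist, and linear programming finds them.
\end{proof}

We use two known facts on Thiele's rules with concave $\omega$. On CI elections, an optimal $k$-committee can be computed in polynomial time~\cite{Peters18}. On VI elections, the optimal score is a concave function of $k$~\cite[Corollary~9]{MS26}.

\subsection{Problem Formulations}

An instance of a control problem consists of an election, a committee size $k$, a nonempty set $J$ of distinguished candidates, and a budget $\ell$. The last two letters of the problem name specify the operation. The chair may
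\begin{itemize}
\item add at most $\ell$ votes from a given multiset of unregistered votes (AV);
\item delete at most $\ell$ votes (DV);
\item add at most $\ell$ candidates from a given set of unregistered candidates (AC); or
\item delete at most $\ell$ candidates outside $J$ (DC).
\end{itemize}
The constructive problems (prefix CC) ask whether $J$ can be made a subset of every winning $k$-committee. The destructive problems (prefix DC) ask whether $J$ can be made disjoint from every winning $k$-committee. Domain restrictions and the span refer to the election with all registered and unregistered votes and candidates, and the voter order is given.

On EN elections these problems are in \NP{} for all rules we consider. This is clear except for the nonsequential harmonic rules. For those, we can compute the best score of a committee without $p$ by deleting $p$, and the best score with $p$ by adding sufficiently many votes $\{p\}$. Both changes preserve CI.

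To treat several problems at once we use two signs:
\[
\eta=\begin{cases}+1&\text{for destructive control,}\\-1&\text{for constructive control,}\end{cases}
\qquad
\chi=\begin{cases}+1&\text{for adding,}\\-1&\text{for deleting.}\end{cases}
\]

\subsection{A Useful Hardness Problem}

All our reductions start from the following problem.

\begin{center}
\begin{tabular}{lp{0.75\textwidth}}
\toprule
\multicolumn{2}{l}{\textsc{Red-Blue Dominating Set} (RBDS)}\\
\midrule
\textbf{Input:} & A bipartite graph with a nonempty set $R$ of red vertices and blue vertices $1,\dots,q$, and an integer $\kappa\in[q]$.\\
\textbf{Question:} & Are there at most $\kappa$ blue vertices that dominate $R$?\\
\bottomrule
\end{tabular}
\end{center}

RBDS is \NP-hard and \Wtwo-hard with respect to $\kappa$. Under ETH it cannot be solved in time $g(\kappa)(q+|R|)^{o(\kappa)}$ for any computable $g$~\cite{Cygan}. We fix an RBDS instance for the rest of the paper and put
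\begin{gather*}
r=2\kappa,\qquad G=qr^2,\qquad d=|R|\,(2G(r+1)^2+1),\qquad N=(r+1)d,\qquad \varepsilon=\tfrac1{4(r+1)},\\
u=2Gr^2,\qquad \nu=(r-1)(d+4),\qquad M=40u\nu,\qquad B=2M+d+3,\qquad L=MB.
\end{gather*}
All these numbers are polynomially bounded.

We translate the instance into a question on matrices with rows $0,\dots,r$ and columns $1,\dots,d$. Split the columns into $2G(r+1)^2+1$ consecutive \emph{rounds}, and label the columns of each round bijectively by $R$. Let $\mathcal A=\{aM+b: a,b\in\mathbb Z,\ |a|\le G,\ |b|\le r\}$, and define subsets of $\mathcal A$ as follows:
\begin{itemize}
\item $A(0,j)$ consists of the odd members of $\mathcal A$;
\item for odd $i$, $A(i,j)$ consists of the even members of $\mathcal A$;
\item for $h\in[\kappa]$, $A(2h,j)=\{aM:a\in[q]\}\cup\{aM+1: a\in[q]\text{ dominates the label of }j\}$.
\end{itemize}
For every integer $y$ with $-L<y\le\max A(i,j)$, position $(i,j)$ receives one \emph{threshold}, namely the least member of $A(i,j)$ that is at least $y$. Thresholds are counted with multiplicity. Each position has between $L$ and $2L$ of them, all of absolute value less than $L-1$.

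A real matrix $f$ \emph{meets} a threshold $\theta$ of position $(i,j)$ if $\theta\le f(i,j)$. The number of thresholds met at $(i,j)$ is
\begin{equation}\label{eq-count}
L+\max\{y\in A(i,j): y\le f(i,j)\},\quad\text{or $0$ if there is no such $y$.}
\end{equation}
Write $S_f(i,j)=\sum_{i'<i}f(i',j)$. We call $f$ \emph{admissible} if
\begin{enumerate}
\item[(A1)] all entries are at least $1-L$;
\item[(A2)] all column sums are less than $1$; and
\item[(A3)] the differences $S_f(i,j+1)-S_f(i,j)$, for $i\in[r+1]$ and $j\in[d-1]$, are all at least $-M/2$ or all at most $M/2$.
\end{enumerate}
A vector $x$ indexed by the rows is \emph{balanced} if $\sum_ix(i)=\sum_i i\,x(i)=0$.

\begin{lemma}\label{lem-core}
\begin{enumerate}
\item[(a)] For a Yes-instance there are balanced integer vectors $e,e_1,\dots,e_d$ such that the matrix $f^\star$ with columns $Me+e_j$ meets exactly $NL$ thresholds. Entries and prefix sums have absolute value at most $G/2$ in $e$, and at most $r$ in each $e_j$.
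\item[(b)] If an admissible matrix meets at least $NL$ thresholds, the instance is a Yes-instance.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $a_1,\dots,a_\kappa$ dominate $R$. For $h\in[\kappa]$, let $x_h$ have entries $2h-1$, $-2h$, $1$ in rows $0$, $1$, $2h$, and zeros elsewhere. This vector is balanced. Put $e=\sum_ha_hx_h$, and put $e_j=x_h$ for some $h$ such that $a_h$ dominates the label of $j$. The stated bounds hold, and $f^\star(i,j)\in A(i,j)$ for all $i,j$. The entries of $f^\star$ sum to zero, so by~\eqref{eq-count} it meets exactly $NL$ thresholds.

(b) Let $f$ be such a matrix, and let $L+g(i,j)$ be the number of thresholds it meets at $(i,j)$. By~\eqref{eq-count} and (A1), $g\le f$. By (A2), the column sums of the integer matrix $g$ are at most zero. Their total is at least zero, so all of them vanish. Hence the nonnegative numbers $f(i,j)-g(i,j)$ sum to less than $1$ in every column. In particular $g(i,j)>-L$, and so $g(i,j)\in A(i,j)$.

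Write $g(i,j)=a(i,j)M+b(i,j)$ as in the definition of $\mathcal A$. Then
\[
|S_f(i,j)-M\,S_a(i,j)|<1+r(r+1)\le M/4 .
\]
By (A3), each of the $r+1$ integer sequences $S_a(i,\cdot)$ is monotone. Its terms have absolute value at most $G(r+1)$, so these sequences change at most $2G(r+1)^2$ times in total. Thus in some round none of them changes, and there $a(2h,j)$ equals a blue vertex $a_h$ independent of $j$.

Consider a column $j$ of this round. Its entries in $g$ sum to zero, $g(0,j)$ is odd, and the entries in odd rows are even. So some $g(2h,j)$ with $h\in[\kappa]$ is odd. As $M$ is even, $a_h$ dominates the label of $j$. Hence $a_1,\dots,a_\kappa$ dominate $R$.
\end{proof}

In each reduction, the positions $(i,j)$ are laid out along the line row after row. A threshold is represented by \emph{test} candidates whose voters extend over roughly the length of one row. The intervals of one column then essentially tile the line, which will give (A2).

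\section{Control by Adding or Deleting Voters}

We first show how to make all our rules behave like AV.

\begin{lemma}\label{lem-av}
Suppose that the $n$ votes of an election are partitioned into at least two nonempty blocks, and that each block is the set of supporters of $H$ candidates, called fillers. Suppose that each of the $m_0$ other candidates has a smaller AV score than every filler, that $H\ge10n(m_0+1)$, and that $k$ is at least the number of fillers. Then every winning $k$-committee of SAV, NSAV, a harmonic rule, or a sequential harmonic rule is a winning $k$-committee of AV.
\end{lemma}

\begin{proof}
If voters have positive weights whose ratios are less than $1+1/n$, then a larger AV score implies a larger total weight of supporters. Both $|v|$ and $m-|v|$ are at least $H$ and vary by at most $m_0$ among the votes. With~\eqref{eq-nsav}, this settles SAV and NSAV.

Now consider a harmonic rule. If $W$ omits at most $m_0+1$ fillers, then $H-m_0-1\le|v\cap W|\le H+m_0$ for all $v$. So a larger AV score implies a larger margin to $W$. Every $k$-committee omits at most $m_0$ candidates. If it is not AV-winning, one exchange therefore improves its score.

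For the sequential rule, it remains to show that the fillers are picked first. Suppose that only fillers have been picked and that some remain. Take a block from which the fewest have been picked. Its voters have the largest weight, so its next filler has a larger margin than every nonfiller.
\end{proof}

\begin{theorem}\label{thm-voters}
For AV, SAV, NSAV, every harmonic rule, and every sequential harmonic rule, the problems CCAV, CCDV, DCAV, and DCDV on EN elections are \NP-hard and \Wtwo-hard with respect to $w+|J|$. For DCAV and CCDV this holds even if $|J|=1$.
\end{theorem}

\begin{proof}
Let $\zeta=\eta\chi$, so that $\zeta=1$ for DCAV and CCDV. Put $\alpha_0=\alpha_d=GM$ and $\alpha_j=2r$ for $0<j<d$. Let
\[
K=r+2,\qquad \ell=Kr\sum_{j=0}^d\alpha_j,\qquad s=3\ell+KL,\qquad Q=16(r+4)s,\qquad P=(d+2)Q .
\]
The registered voters are the integers in $[0,(r+3)(P+2s))$. For $i\in[r]$ and $0\le j\le d$, \emph{site} $(i,j)$ is the interval $iP+jQ+[Q/4,3Q/4)$. For the adding problems, we place $\ell$ unregistered voters inside each site. In all four problems, every site thus offers at least $\ell$ votes to the chair. Let $X^0$ consist of $K\alpha_j$ of these votes from each site $(i,j)$, so $|X^0|=\ell$.

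Let $x(i,j)=i(P+\zeta s)+jQ$. For $j\in[d]$, the points $x(1,j),\dots,x(r,j)$ cut the line into $r+1$ \emph{cells} $(0,j),\dots,(r,j)$, each cut point belonging to the cell on its right. For a set $X$ of votes, let $X(i,j)$ be the number of them in cell $(i,j)$, and let $X(c)$ be the number approving $c$. We create the following candidates, each described by its interval of supporters.
\begin{itemize}
\item For $0\le i\le r+2$, there are $H$ fillers with interval $[i(P+2s),(i+1)(P+2s))$.
\item If $\zeta=1$, then $J=\{p\}$, where the interval of $p$ starts at $(r+2)(P+2s)$ and has length $P$. It meets no site. We put $\tau=P$.
\item If $\zeta=-1$, then $J=\{p_1,\dots,p_r\}$, where $p_i$ has the interval $[iP-Q,(i+1)P-Q)$. It contains exactly the sites $(i,\cdot)$. We put $\tau=P+\chi\ell/r$.
\item For each threshold $\theta$ of each position $(i,j)$, there is one test. Its interval starts at $x(i,j)$ and has length $\tau-\chi X^0(i,j)-\eta(K\theta-1)$, which lies in $[P-s,P+s]$.
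\end{itemize}
Let $T$ be the set of tests. We set $k=(r+3)H+NL$ if $\eta=1$, and $k=(r+3)H+|J|+|T|-NL$ if $\eta=-1$.

All endpoints are within $Q/8$ of multiples of $Q$. Distinct left endpoints are more than $Q/2$ apart, while lengths differ by at most $3s$. So the election is EN. Its span is at most $r+3$, and $|J|\le r$.

After any operation within the budget, fillers have AV score at least $P+2s-\ell$, and other candidates have AV score at most $P+s+\ell$, which is smaller. Neither the number of votes nor the number of nonfillers depends on $H$, so we can choose a polynomial $H$ for which Lemma~\ref{lem-av} always applies. Scores below are AV scores.

If the chair adds or deletes the set $X$, then the test $t$ for a threshold $\theta$ of $(i,j)$ satisfies
\begin{equation}\label{eq-test}
\eta(\score(t)-\tau)=\zeta\,(X(t)-X^0(i,j))-K\theta+1 .
\end{equation}

$(\Rightarrow)$ Take $f^\star$ from Lemma~\ref{lem-core}(a). Write $S=S_{f^\star}$ and put $S(i,0)=S(i,d+1)=0$. Let $X$ contain
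\[
K\big(\alpha_j+\zeta(S(i,j+1)-S(i,j))\big)\ge0
\]
votes from site $(i,j)$. For each $i$ these numbers sum to $\ell/r$. So $|X|=\ell$, and all members of $J$ have score $\tau$.

To the left of $x(i,j)$, the set $X$ has $\zeta KS(i,j)$ more votes than $X^0$. A test contains the same sites as its cell, so~\eqref{eq-test} equals $K(f^\star(i,j)-\theta)+1$. This is positive for exactly $NL$ tests and negative for the others. If $\eta=1$, then $k$ candidates have score above $\tau$. If $\eta=-1$, then exactly $k$ candidates, including $J$, have score at least $\tau$. In both cases the chair succeeds.

$(\Leftarrow)$ Let $X$ be successful, and put $\delta=\max_{c\in J}\eta(\score(c)-\tau)$. Some AV-winning committee avoids $J$ (if $\eta=1$) or contains $J$ (if $\eta=-1$), and it contains all fillers. By the choice of $k$, at least $NL$ tests satisfy $\eta(\score(t)-\tau)\ge\delta$.

If $\zeta=1$, let $X'=X$. Every test lies inside its cell, and $\delta=X(p)\ge0$. If $\zeta=-1$, let $X'$ be the set of votes in $X$ that approve a member of $J$. Every test is then approved by all votes of $X'$ in its cell, and
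\[
\delta=\max_i\,(\ell/r-X(p_i))\ge(\ell-|X'|)/r\ge0 .
\]
In both cases $\zeta X(t)\le\zeta X'(i,j)$, $0\le\delta\le\ell$, and $\zeta(|X'|-\ell)\le r\delta$. By~\eqref{eq-test}, the matrix
\[
f(i,j)=\frac{\zeta\,(X'(i,j)-X^0(i,j))+1-\delta}{K}
\]
meets at least $NL$ thresholds. Its entries are at least $-2\ell/K\ge1-L$, and its column sums are at most $(r+1)/K<1$.

Finally, let $i\in[r]$ and increase $j$ by one. The number of votes of $X'$ to the left of $x(i,j)$ does not decrease, and that of $X^0$ increases by $2rK$. Hence $\zeta(S_f(i,j+1)-S_f(i,j))\ge-2r$. Also, $S_f(r+1,\cdot)$ is constant. So $f$ is admissible, and Lemma~\ref{lem-core}(b) applies.
\end{proof}

For AV, the next result shows that the span cannot be bounded by a constant in Theorem~\ref{thm-voters}, and that CCAV and DCDV need many distinguished candidates, unless $\textsf{P}=\NP$.

\begin{theorem}\label{thm-xp}
On EN elections, the four voter control problems for AV are solvable in time $(n+1)^{O(w)}(n+m)^{O(1)}$. CCAV and DCDV are also solvable in time $(n+1)^{O(|J|)}(n+m)^{O(1)}$.
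\end{theorem}

\begin{proof}
Take the positions from Observation~\ref{obs-unit}. Only nonempty votes need to be added or deleted, and they lie in at most $2w$ intervals $[h,h+1)$ with $h\in\mathbb Z$. In CCAV and DCDV, it never helps to add or delete a vote that approves no member of $J$, so at most $2|J|$ such intervals matter. We guess the number $n_h$ of chosen votes in each relevant interval, with $\sum_hn_h\le\ell$.

We also guess a score $\tau$. Destructive control succeeds exactly if, for some $\tau$, all of $J$ score at most $\tau$ and at least $k$ other candidates score more. Constructive control succeeds exactly if, for some $\tau$, all of $J$ score at least $\tau$ and at most $k-|J|$ other candidates do so.

Sweep $\xi$ from $0$ to $1$, deciding on each vote when $\xi$ passes its fractional part. The state is the vector of the numbers $y_h$ of chosen votes in $[h,h+\xi)$. A candidate with $x_c=h+\xi$ is approved by $n_h-y_h+y_{h+1}$ chosen votes, so the state determines its score. Dynamic programming over the states enforces the conditions on $J$ and optimizes the count of other candidates. We accept if this count is as required in the final state $(n_h)_h$.
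\end{proof}

\section{Control by Adding or Deleting Candidates}

An added candidate lowers the weights of its supporters under SAV. Under a harmonic rule it does so once it is elected. We make this effect almost linear by letting every voter approve many fillers.

\subsection{A Common Layout}

Let $\gamma$ be the parameter of the harmonic rule, and let $\gamma=0$ for SAV. \emph{Block} $i$ is the interval $[iB,(i+1)B)$, for $0\le i\le r+3$. The voters are the multiples of $1/Q$ in these blocks, where $Q=\lceil H\rceil^3$ and $H-\gamma$ is a large integer.

A candidate $c$ is given by a half-open \emph{nominal interval} $I(c)$ and a rational \emph{bonus} $b(c)$. Its supporters are the voters in the interval obtained from $I(c)$ by moving the right endpoint by $b(c)/H$. Nominal intervals have integer left endpoints and lengths in $[B-\frac14,B]$. Each block is the nominal interval of $H-\gamma$ \emph{fillers} with bonus $0$.

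The budget $\ell$, the number $m_0$ of nonfillers, and all bonuses will be polynomially bounded and independent of $H$. We write $o(1)$ for a term whose absolute value is at most a polynomial in these quantities and $B$, divided by $H$. We choose $H$ last, as a sufficiently large polynomial. Then the actual lengths of any two intervals differ by less than $1$, so the election is EN.

For a set $W$ of candidates, define the \emph{load} of $W$ on a part $I$ of the line by
\[
Y_W(I)=\sum_{\text{nonfillers }a\in W}|I(a)\cap I|\;-\sum_{\text{fillers }a\notin W}|I(a)\cap I| .
\]

\begin{lemma}\label{lem-linear}
If $W$ omits at most $\ell$ fillers of each block, then every candidate $c$ satisfies
\[
\frac{H^2}{Q}\sum_{v\in V(c)}\frac1{\gamma+|v\cap W|}=H\,|I(c)|+b(c)-Y_W(I(c))+o(1).
\]
\end{lemma}

\begin{proof}
Write $\gamma+|v\cap W|=H+y_v$. Then $|y_v|\le m_0+\ell$, so $H^2/(H+y_v)=H-y_v+o(1)$. There are $Q(|I(c)|+b(c)/H)+O(1)$ voters in $V(c)$, which accounts for the first two terms. For the third, note that $y_v$ counts the approved nonfillers in $W$ minus the approved fillers outside $W$, and that $|V(a)\cap V(c)|/Q=|I(a)\cap I(c)|+o(1)$.
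\end{proof}

Position $(i,j)$ is represented by the interval $I(i,j)$ of length $B$ starting at $iB+M+1+j$. The intervals of one column partition a set consisting of blocks $1,\dots,r$ and parts of blocks $0$ and $r+1$.

The \emph{nodes} are the $\nu$ integers $iB+\xi$ with $i\in[r-1]$ and $\xi\in\{1\}\cup\{M+1,\dots,M+d+2\}\cup\{B-1\}$. For a node $a$, the interval $[a,a+B)$ lies within blocks $1,\dots,r$. The next lemma shows that such intervals can produce $f^\star$ as a pattern of loads. This is where balancedness is needed.

\begin{lemma}\label{lem-realize}
For a Yes-instance there are integers $z_a\in[-u,u]$, one for each node, with $\sum_az_a=0$ and
\[
\sum_az_a\,\big|[a,a+B)\cap I\big|=\begin{cases}f^\star(i,j)&\text{if }I=I(i,j),\\0&\text{if $I$ is a block.}\end{cases}
\]
\end{lemma}

\begin{proof}
Define a continuous function $F$ that vanishes outside $[0,(r+1)B]$. For $0\le i\le r$, let
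\[
F(iB+\xi)=\begin{cases}0&\text{for }\xi\in\{0,1,B-1\},\\ Me(i)&\text{for }\xi\in\{M+1,M+d+2\},\\ f^\star(i,j)&\text{for }\xi=M+1+j,\ j\in[d],\end{cases}
\]
and interpolate linearly. All slopes are integers of absolute value at most $G$. For every $\xi\in[0,B)$, the vector $(F(iB+\xi))_i$ is a convex combination of balanced vectors, so it is balanced.

Let $\Psi(x)=\sum_{h\ge1}hF(x-hB)$. Then $\Psi(x+B)-2\Psi(x)+\Psi(x-B)=F(x)$. The function $\Psi$ vanishes for $x\le B$, and by balancedness also for $x\ge rB$. It is piecewise linear with breakpoints only at nodes, and its slopes are integers of absolute value at most $Gr^2=u/2$.

Let $z_a$ be the change of slope at $a$. Then $\sum_az_a=0$ and $\Psi(x)=\sum_az_a\max(x-a,0)$. Taking second differences with step $B$ gives
\[
F(x)=\sum_az_a\max(B-|x-a|,0)=\sum_az_a\,\big|[a,a+B)\cap[x,x+B)\big| . \qedhere
\]
\end{proof}

\subsection{SAV and NSAV}

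\begin{theorem}\label{thm-sav}
For SAV and NSAV, the problems CCAC, CCDC, DCAC, and DCDC on EN elections are \NP-hard and \Wtwo-hard with respect to $w+|J|$. For CCAC and DCDC this holds even if $|J|=1$.
\end{theorem}

\begin{proof}
Consider SAV first. Let $\zeta=-\eta\chi$, so that $\zeta=1$ for CCAC and DCDC. Put $\ell=u\nu$ and $\Gamma=\ell+1$. Besides the fillers, we create the following candidates.
\begin{itemize}
\item For each node $a$, there are $2u$ \emph{movables} with nominal interval $[a,a+B)$ and bonus $0$. In the adding problems, these are the unregistered candidates.
\item For each threshold of each position $(i,j)$, there are $\Gamma$ tests with nominal interval $I(i,j)$. Let $T$ be the set of tests.
\item If $\zeta=1$, then $J$ has one member, whose nominal interval is block $r+2$. If $\zeta=-1$, then $J$ has $r$ members, whose nominal intervals are blocks $1,\dots,r$.
\end{itemize}
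Let $W^0$ consist of $u$ movables per node and all other candidates, and let $\beta=3\ell B+L+2$. For $p\in J$ and a test $t$ with threshold $\theta$, we set
\[
b(p)=Y_{W^0}(I(p))+\beta,\qquad b(t)=Y_{W^0}(I(t))+\beta-\eta(\theta-\varepsilon).
\]
Finally, $k=\Gamma NL$ if $\eta=1$, and $k=|J|+|T|-\Gamma NL$ if $\eta=-1$. The span is at most $r+4$.

Suppose that the chair adds or deletes a set $X$ of at most $\ell$ candidates. Deleted candidates need not be movables. Put
\[
\mu(I)=\sum_{c\in X}|I(c)\cap I|,\qquad \mu^0(I)=u\sum_a\big|[a,a+B)\cap I\big|,\qquad D=\zeta(\mu-\mu^0).
\]
Let $\sigma(c)$ be the resulting SAV score of $c$ multiplied by $H^2/Q$, minus $HB+\beta$. The set $W$ of present candidates has $Y_W-Y_{W^0}=\chi(\mu-\mu^0)$. So Lemma~\ref{lem-linear} gives
\begin{equation}\label{eq-sav}
\eta\sigma(p)=D(I(p))+o(1),\qquad \eta\sigma(t)=D(I(t))-\theta+\varepsilon+o(1).
\end{equation}
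Here $|D|\le\ell B$. Fillers and movables have $\sigma\le\ell B-\beta+o(1)$, so they rank below all tests and all members of $J$.

$(\Rightarrow)$ Let $X$ contain $u+\zeta z_a$ movables of each node $a$, with $z_a$ from Lemma~\ref{lem-realize}. Then $|X|=\ell$, $D(I(p))=0$ for $p\in J$, and $D(I(i,j))=f^\star(i,j)$. By~\eqref{eq-sav}, exactly $\Gamma NL$ tests have a larger value of $\eta\sigma$ than all members of $J$. The other tests have a smaller value than all members of $J$. By the choice of $k$, the chair succeeds.

$(\Leftarrow)$ Let $X$ be successful and fix a winning committee. If $\eta=1$, it consists of $\Gamma NL$ tests. If $\eta=-1$, it omits at least $\Gamma NL-\ell$ present tests. In both cases, more than $\Gamma(NL-1)$ present tests have $\eta\sigma(t)\ge\max_{p\in J}\eta\sigma(p)$. Put $\delta=\max_{p\in J}D(I(p))$. By~\eqref{eq-sav}, the matrix
\[
f(i,j)=D(I(i,j))-\delta+2\varepsilon
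\]
meets at least $NL$ thresholds. We check that it is admissible.

Its entries are at least $-2\ell B\ge1-L$. The densities of $\mu$ and $\mu^0$ lie in $[0,\ell]$, and consecutive columns are shifted by $1$. So the differences in (A3) have absolute value at most $2\ell\le M/2$.

For (A2), note that $\mu^0$ has total mass $\ell B$, all of it in $Z=[B,(r+1)B)$, and that $\mu$ has total mass at most $\ell B$. If $\zeta=1$, this gives $\delta\ge0$ and $\sum_iD(I(i,j))\le0$. If $\zeta=-1$, then $r\delta\ge\ell B-\mu(Z)\ge0$ and $\sum_iD(I(i,j))\le\ell B-\mu(Z)$. In both cases the column sums of $f$ are at most $2\varepsilon(r+1)<1$. Lemma~\ref{lem-core}(b) completes the proof for SAV.

For NSAV, add $H^3$ candidates approved by nobody. By~\eqref{eq-nsav} they rank last, and up to a common shift each value $\sigma(c)$ changes by $o(1)$. Deleting them contributes nothing to $\mu$. The same proof applies.
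\end{proof}

\subsection{PAV and Sequential PAV}

The last reduction fails for PAV, because an elected test lowers the weights of its supporters as much as a movable does. The tests must therefore be far fewer than the movables. But movables now act only when elected, so the seats they occupy would hide the number of elected tests.

We resolve this with a large supply of \emph{guards}, whose margins stay close to that of the distinguished candidate. An elected movable displaces one guard on average, whereas an elected test displaces slightly less. The number of candidates that precede the distinguished candidate then measures the number of elected tests. In CCDC the chair could simply delete the tests, so there we let movables count in the same way as tests.

\begin{theorem}\label{thm-pav}
Let $\varphi$ be a harmonic rule. For $\varphi$ and for seq$\varphi$, the problems CCAC, CCDC, DCAC, and DCDC on EN elections are \NP-hard and \Wtwo-hard with respect to $w$, even if $|J|=1$.
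\end{theorem}

\begin{proof}
Let $1/\rho\ge4$ be an integer specified below, and let $\Gamma=4(r+4)B(N+3)/\rho$. The set $T$ of tests will contain $\Gamma$ tests per threshold, so $\Gamma NL\le|T|\le2\Gamma NL$. Let $K$ be the least integer with $K\ge\Gamma/\rho$ and $\varepsilon K/|T|\ge B|T|+1$, and let $\ell=u\nu K$. In particular, $\ell\ge|T|$.

We call a quantity \emph{negligible} if its absolute value is at most $\rho K$ times a polynomial in the size of the RBDS instance, where the polynomial does not depend on $\rho$. Thus $B|T|$ and $\rho\ell$ are negligible. We take $1/\rho$ to be a polynomial so large that each of the negligible error terms below is less than $\varepsilon K/2$ in absolute value.

Besides the fillers, we create the following candidates.
\begin{itemize}
\item For each node $a$, there are $2uK$ \emph{movables}. In the adding problems, these are the unregistered candidates. In CCAC, DCAC, and DCDC they have nominal interval $[a,a+B)$ and bonus $0$. In CCDC they have nominal interval $[a,a+B-\rho)$ and bonus $b^\star=KL+4Bm_0$.
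\item For each block $i$, there are $12\ell$ \emph{guards} with nominal interval $[iB,(i+1)B-\rho)$.
\item For each threshold of each position $(i,j)$, there are $\Gamma$ \emph{tests}. Their nominal interval is $I(i,j)$ shortened by $\rho$ at the right end.
\item The only distinguished candidate $p$ is approved by $\lfloor\gamma Q(B-\rho)/H\rfloor$ additional voters. They approve nobody else and are placed to the right of all blocks. So $p$ always has margin $\lambda=Q(B-\rho)/H+O(1)$.
\end{itemize}
Let $W^0$ consist of all fillers, $uK$ movables per node, and $6\ell$ guards per block. Number the tests, and put $\varepsilon_t=\varepsilon(1+h/|T|)$ for the $h$-th test $t$. For a guard $g$ and a test $t$ with threshold $\theta$, we set
\[
b(g)=Y_{W^0}(I(g)),\qquad b(t)=Y_{W^0}(I(t))-\eta K(\theta-\varepsilon_t).
\]
Let $\pi^\star=\Gamma NL$ if $\eta=1$, and $\pi^\star=|T|-\Gamma NL$ if $\eta=-1$. The committee size is
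\[
k=|W^0|+\left\lceil\frac{\rho\,(\pi^\star-\eta\Gamma/2)}{B-\rho}\right\rceil .
\]
Fillers come first in the tie-breaking order. The election is EN and has span at most $r+5$. Because of the spare guards, more than $k$ candidates are present after every operation within the budget.

Fix such an operation. For seq$\varphi$, continue the procedure until $p$ is picked, and call the set of candidates picked before $p$ the \emph{leading set}. For $\varphi$, a leading set is any set $W$ of present candidates other than $p$ that maximizes $\score(W)-\lambda|W|$.

\begin{claim}\label{cl-lead}
Candidate $p$ is in no winning $k$-committee if and only if all leading sets have size at least $k$. It is in all winning $k$-committees if and only if all leading sets have size less than $k$.
\end{claim}

\noindent\emph{Proof of Claim~\ref{cl-lead}.}
This is clear for seq$\varphi$. For $\varphi$, let $\mathrm{opt}(h)$ be the best score of an $h$-committee without $p$. The best $k$-committee containing $p$ has score $\mathrm{opt}(k-1)+\lambda$. So the two statements on $p$ say that $\mathrm{opt}(h)-\lambda h$ strictly increases, respectively strictly decreases, from $h=k-1$ to $h=k$. The claim follows because $\mathrm{opt}$ is concave on VI elections.\hfill$\diamond$

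\medskip
For any set $W$ of candidates other than $p$, put
\[
\sigma_W(c)=\frac{H^2}{Q}\Big(\sum_{v\in V(c)}\frac1{\gamma+|v\cap W|}-\lambda\Big),\qquad D_W=Y_{W^0}-Y_W .
\]
For $c\notin W$, the value $\sigma_W(c)$ is the scaled amount by which the margin of $c$ exceeds that of $p$. It does not increase when $W$ grows. If $W$ omits at most $\ell$ fillers of each block, Lemma~\ref{lem-linear} gives, for guards $g$ and tests $t$,
\begin{equation}\label{eq-sigma}
\sigma_W(g)=D_W(I(g))+o(1),\qquad \sigma_W(t)=D_W(I(t))-\eta K(\theta-\varepsilon_t)+o(1).
\end{equation}

\begin{claim}\label{cl-strong}
Every leading set contains all present fillers and movables. The rule seq$\varphi$ picks them before any guard or test.
\end{claim}

\noindent\emph{Proof of Claim~\ref{cl-strong}.}
The actual interval of a filler or movable $c$ has length at least $B-\rho+b^\star/H$, and $\gamma+|v\cap W|\le H+m_0$ for every $W$. Since $H^2/(H+m_0)\ge H-m_0$, we always have
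\[
\sigma_W(c)\ge b^\star-Bm_0-o(1)=KL+3Bm_0-o(1)>0 .
\]
This proves the first statement.

Suppose that seq$\varphi$ has picked only fillers, and fewer than $H-\gamma-\ell$ from some block. A block with the fewest picks has a present filler left. Its $QB$ voters have the largest weight among the voters in all blocks, and no movable, guard, or test has more than $QB$ supporters. By the tie-breaking order, the next pick is a filler. Once every block has $H-\gamma-\ell$ picks, \eqref{eq-sigma} applies and bounds $\sigma$ by $KL+2Bm_0+o(1)$ for guards and tests. So the remaining fillers and movables come next.\hfill$\diamond$

\medskip
From now on, $W$ is an arbitrary leading set and $D=D_W$. Movables, fillers, and tests each contribute at most $\ell$ in absolute value to the density of $D$, and guards contribute at most $6\ell$. Hence, for every interval $I$,
\begin{equation}\label{eq-density}
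|D(I)|\le9\ell\,|I| .
\end{equation}
In particular, shortening $I$ by $\rho$ changes $D(I)$ negligibly.

\begin{claim}\label{cl-local}
\begin{enumerate}
\item[(i)] Every present guard or test $c\notin W$ has $\sigma_W(c)\le0$.
\item[(ii)] Every guard $g\in W$ has $\sigma_W(g)\ge-B(N+2)$.
\item[(iii)] Every test $t\in W$ has $\sigma_W(t)\ge-B(|T|+2)$.
\end{enumerate}
\end{claim}

\noindent\emph{Proof of Claim~\ref{cl-local}.}
Part (i) follows from the definition of leading sets. For $\varphi$, every guard or test $c\in W$ has $\sigma_{W\setminus\{c\}}(c)\ge0$. Hence $\sigma_W(c)\ge-B-o(1)$ by~\eqref{eq-sigma}. It remains to prove (ii) and (iii) for seq$\varphi$. By Claim~\ref{cl-strong}, all members of $W$ picked after a guard or test are guards or tests.

(ii) The guards of a block have the same supporters, so we may assume that $g$ is the last one of its block to enter $W$. Let $W'$ be the set picked before $g$, let $s=\sigma_{W'}(g)\ge0$, and let $h$ be the number of tests in $W\setminus W'$. Guards of different blocks have disjoint nominal intervals, so
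\[
\sigma_W(g)\ge s-B-Bh-o(1).
\]
If $s\ge B|T|$, we are done. Otherwise, consider a test $t\in W\setminus W'$. It was picked before $p$ but after $g$, so $0\le\sigma_{W'}(t)\le s<B|T|$. By~\eqref{eq-sigma}, the values of $\sigma_{W'}$ at two tests of the same position differ by at least $\varepsilon K/|T|-o(1)>B|T|$. So there is at most one such test per position. Thus $h\le N$, which proves (ii).

(iii) Let $W'$ be the set picked before $t$, and let $h$ be the largest number of guards of one block in $W\setminus W'$. If $h\ge1$, the last of these $h$ guards had $\sigma\ge0$ when it was picked, after the other $h-1$. Its value at $W'$ was therefore at least $(h-1)(B-\rho)-o(1)$. Since $t$ was preferred to it,
\[
\sigma_{W'}(t)\ge(h-1)(B-\rho)-o(1).
\]
This also holds for $h=0$. The guards in $W\setminus W'$ cover each point at most $h$ times, so they add at most $h(B-\rho)$ to the load on $I(t)$. The tests add at most $B|T|$. Now (iii) follows from~\eqref{eq-sigma}.\hfill$\diamond$

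\begin{claim}\label{cl-guard}
Every guard $g$ satisfies $|D(I(g))|\le B(N+3)$.
\end{claim}

\noindent\emph{Proof of Claim~\ref{cl-guard}.}
Let $W$ contain $h$ guards of the block of $g$. Then $D(I(g))$ is within $3B\ell$ of $(6\ell-h)(B-\rho)$. At least $11\ell$ guards of this block are present. If $h=0$, then $D(I(g))>B\ell$, contrary to Claim~\ref{cl-local}(i). If $W$ contains all present guards of the block, then $D(I(g))<-B\ell$, contrary to Claim~\ref{cl-local}(ii). So the block has present guards both inside and outside $W$. Parts (i) and (ii), together with~\eqref{eq-sigma}, give the claim.\hfill$\diamond$

\medskip
Let $\pi(W)=|W\cap T|$, except in CCDC, where we add the number of present movables minus $\ell$. In CCDC there are $2\ell$ movables and at most $\ell$ deletions, so the added term is at least the number of deleted tests.

\begin{claim}\label{cl-size}
$\big|(B-\rho)(|W|-|W^0|)-\rho\,\pi(W)\big|\le\rho\Gamma/4$.
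\end{claim}

\noindent\emph{Proof of Claim~\ref{cl-size}.}
Let $Z$ be the union of the nominal intervals of the guards. It omits a gap of length $\rho$ at the end of each block. The nominal interval of a filler, a guard, or a movable of nominal length $B$ meets $Z$ in length $B-\rho$. That of a test, or of a movable in CCDC, has length $B-\rho$, contains one gap, and meets no other. So it meets $Z$ in length $B-2\rho$. Since $W^0$ contains $\ell$ movables and no test, Claim~\ref{cl-strong} gives
\[
-D(Z)=(B-\rho)(|W|-|W^0|)-\rho\,\pi(W).
\]
By Claim~\ref{cl-guard}, $|D(Z)|\le(r+4)B(N+3)=\rho\Gamma/4$.\hfill$\diamond$

\medskip
We can now prove that the reduction is correct. By the choice of $k$,
\begin{equation}\label{eq-k}
|W|\ge k\iff(B-\rho)(|W|-|W^0|)\ge\rho\,(\pi^\star-\eta\Gamma/2).
\end{equation}

$(\Rightarrow)$ Take $z_a$ from Lemma~\ref{lem-realize}. By adding or deleting exactly $\ell$ movables, the chair makes $K(u-\eta z_a)$ movables of each node $a$ present. Let $W$ be any leading set. Up to negligible terms, the movables contribute $0$ to $D(I(g))$ for a guard $g$, and $\eta Kf^\star(i,j)$ to $D(I(t))$ for a test $t$ of position $(i,j)$. Fillers contribute nothing, and the contribution of the tests is negligible.

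By Claim~\ref{cl-guard}, the number of guards of each block in $W$ therefore differs negligibly from $6\ell$. So the guards contribute negligibly to $D(I(t))$, and~\eqref{eq-sigma} yields
\[
\big|\eta\sigma_W(t)-K(f^\star(i,j)-\theta+\varepsilon_t)\big|<\varepsilon K/2 .
\]
Hence $\eta\sigma_W(t)>\varepsilon K/2$ for the $\Gamma NL$ tests whose thresholds are met, and $\eta\sigma_W(t)<-\varepsilon K/2$ for the others. By Claim~\ref{cl-local}(i) and (iii), $W$ contains exactly the tests with positive $\sigma_W$. Thus $\pi(W)=\pi^\star$. Claim~\ref{cl-size} and~\eqref{eq-k} give $|W|\ge k$ if $\eta=1$, and $|W|<k$ if $\eta=-1$. By Claim~\ref{cl-lead}, the chair succeeds.

$(\Leftarrow)$ Consider a successful operation, which may delete candidates of any kind other than $p$, and a leading set $W$. Define
\[
f(i,j)=\eta D(I(i,j))/K+3\varepsilon .
\]
We distinguish two cases, using Claims~\ref{cl-lead} and~\ref{cl-size} and~\eqref{eq-k} in both.
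\begin{itemize}
\item \textbf{Case 1:} $\eta=1$. Then $\pi(W)\ge\pi^\star-3\Gamma/4$, so more than $\Gamma(NL-1)$ tests belong to $W$. Claim~\ref{cl-local}(iii) applies to them.
\item \textbf{Case 2:} $\eta=-1$. Then $\pi(W)\le\pi^\star+3\Gamma/4$. At least $|T|-\pi(W)>\Gamma(NL-1)$ tests are present and outside $W$. Claim~\ref{cl-local}(i) applies to them.
\end{itemize}
In both cases, more than $\Gamma(NL-1)$ tests satisfy $\eta\sigma_W(t)\ge-B(|T|+2)$. For such a test of position $(i,j)$, \eqref{eq-sigma} and~\eqref{eq-density} show that $K(\theta-\varepsilon_t)$ exceeds $\eta D(I(i,j))$ at most negligibly. As $\varepsilon_t\le2\varepsilon$, this gives $\theta\le f(i,j)$. So $f$ meets at least $NL$ thresholds.

It remains to check that $f$ is admissible. By~\eqref{eq-density}, its entries are at least $-9u\nu B\ge1-L$, and the differences in (A3) have absolute value at most $18u\nu\le M/2$.

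For (A2), recall that the intervals of a column partition blocks $1,\dots,r$ together with a subinterval of each of blocks $0$ and $r+1$. By Claim~\ref{cl-guard}, $D$ is negligible on every whole block. No movable meets block $0$ or block $r+1$. On the guard interval of either of these two blocks, fillers and guards contribute a constant density, and the tests contribute negligibly. Claim~\ref{cl-guard} shows that this constant is negligible, so $D$ is negligible on every subinterval of the two blocks. Each column sum of $f$ is thus less than $3\varepsilon(r+1)+\varepsilon/2<1$. By Lemma~\ref{lem-core}(b), the RBDS instance is a Yes-instance.
\end{proof}

All three reductions run in polynomial time and have $w+|J|=O(\kappa)$. This gives the following corollary.

\begin{corollary}\label{cor-eth}
On EN elections, all problems in Theorems~\ref{thm-voters}, \ref{thm-sav}, and~\ref{thm-pav} are \NP-complete. Under ETH, none of them can be solved in time $g(w+|J|)\,(n+m)^{o(w+|J|)}$ for a computable function $g$. In particular, under ETH the exponents in Theorem~\ref{thm-xp} are optimal up to a constant factor.
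\end{corollary}

\section{Concluding Remarks}

\subsection{Summary of Our Main Contribution}

Of the forty control problems for AV, SAV, NSAV, PAV, and seqPAV, four are easy or trivial on all elections. The other thirty-six are \NP-complete on elections that are simultaneously CI and VI. For these five rules, the question of~\cite{Yang23} on the two domains therefore has a negative answer unless $\textsf{P}=\NP$. For PAV, the hardness comes from control itself, since testing whether a candidate wins takes polynomial time on these elections.

\subsection{Future Research}

We have not settled the question for the other three rules of~\cite{Yang23}: approval-based Chamberlin--Courant voting, its sequential version, and minimax approval voting. Our method needs voters to keep positive and slowly changing weights after many of their approved candidates are elected, which fails for these rules.

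Our reductions also use large committees and budgets. They do not show whether the hardness results of~\cite{Yang23} for the parameters $k$ and $\ell$ survive on a line. Finally, Theorem~\ref{thm-xp} covers only AV, and we leave open whether control for the other four rules is polynomial-time solvable at constant span.

\end{document}
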